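# A Superlinear Lower Bound on the Cost of Guaranteeing an Essential Cut in Exact Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outer approximation algorithm of Yamada and Tanaka avoids redundant cuts by choosing an extreme direction of a normal cone at each step. We study the cost of this choice when the constraints are evaluated by a program of length $s$. An ordinary supporting cut costs $O(s)$ operations, and so does a cut that is extreme with probability one. We prove that, for algebraic computation trees with exact real inputs, every method that never errs needs $\Omega(s\log s)$ operations in the worst case. The bound is unconditional. It holds for polytopes whose data are part of the input, and also for fixed sets defined by convex polynomials. For a second family of polytopes the cost is $s^{\omega/2+o(1)}$, where $\omega$ is the exponent of matrix multiplication.

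**Key words:** Algebraic computation tree, Automatic differentiation, Essential cut, Lower bound, Outer approximation method

## 1. Introduction

An outer approximation method encloses the feasible set in a polytope and refines it by cuts. The supporting hyperplane method of Veinott [14] takes each cut from the gradient of an active constraint, and later cuts may make it redundant. Yamada and Tanaka [15] showed that this never happens if every cut is normal to an extreme direction of the normal cone. They asked how such a direction can be found (their question (A)) and answered with a rule that compares all active gradients.

The purpose of this paper is to show how far that rule can be improved. One gradient costs only a constant multiple of a function evaluation (Baur and Strassen [1]). Computing all gradients may cost a factor proportional to the dimension, and so may the lexicographic methods for generalized derivatives (Nesterov [13]; Khan and Barton [10]). Kakade and Lee [9] obtained a constant factor by breaking ties along a random direction, at the price of being correct only almost surely. The facet separation method of Conforti and Wolsey [6] also has an almost sure guarantee. On the negative side, Bolte et al. [4] related the computation of several directional derivatives to matrix multiplication. To our knowledge, no unconditional result has excluded a constant factor for finding one extreme direction with certainty.

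We prove such a result. Its main ingredient is a family of $k\times k$ matrices, each applicable to a vector in $O(k^2)$ operations, in which prescribing some parameters and entries leaves a finite set of $2^{\Omega(k^2\log k)}$ real solutions. The counting method of Ben-Or [2] then applies. Randomization is already known to save a logarithmic factor in certain algebraic tests (Bürgisser et al. [5]). Here we need a hard test of a special form, the vanishing of a Jacobian matrix, because a normal cone sees only first derivatives.

Section 2 describes the problem and the model of computation. Section 3 relates question (A) to a zero test for matrices. Section 4 proves the lower bounds.

We write $\operatorname{bd}D$ for the boundary of $D$ and $N_D(y)$ for its normal cone at $y$. Complex vectors and matrices are regarded as real vectors of twice the length. Matrices carry the inner product $\operatorname{Re}\operatorname{tr}(A^*B)$, and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

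## 2. Outer approximation with constraints given by a program

Consider the problem
$$(P)\qquad \text{minimize } f(x)\ \text{ subject to }\ x\in D:=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\dots,m\}.$$
Here $f$ is continuous and quasi-concave, the $g_i$ are convex and differentiable, $D$ is compact, and a point $\hat x$ with all $g_i(\hat x)<0$ is known.

A step of the algorithm in [15] finds a vertex $v$ minimizing $f$ over a polytope containing $D$. If $v\notin D$, it takes the point $y\in\operatorname{bd}D$ between $\hat x$ and $v$. It then adds the cut
$$\langle a,x-y\rangle\le0,\qquad a\text{ an extreme direction of }N_D(y).\tag{1}$$
The cone $N_D(y)$ is generated by the gradients of the active constraints [15, Lemma 4.1]. In this paper an *essential cut* means a cut of the form (1). When $D$ is a polytope, such a cut defines a facet.

A *program* is a sequence of operations $+,-,\times$ on variables, real constants and earlier results. Besides $x$, it may take real *data* that specify the instance. Its *length* $s$ counts its inputs, operations and outputs. If a program of length $s$ evaluates $g_1,\dots,g_m$, then each of the following takes $O(s)$ operations:

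- a *forward sweep*, which gives all numbers $\langle\nabla g_i(y),h\rangle$ for a given $h$, by the chain rule;
- a *reverse sweep*, which gives $\sum_i\lambda_i\nabla g_i(y)$ for a given $\lambda$ [1].

Hence, once $y$ is known, Veinott's cut costs $O(s)$. The rule in [15, Theorem 4.4] minimizes $\langle v-y,\nabla g_i(y)\rangle/\|\nabla g_i(y)\|$ over the active indices. Carried out by sweeps, it costs $O(s\min\{m,n\})$.

Our lower bounds allow much more general procedures. A *computation tree* performs the operations $+,-,\times,\div$ and three-way sign tests on real numbers. It may use arbitrary real constants and may depend arbitrarily on the program, so preprocessing is free. Its input consists of the data and the point $y$.

An *error-free method* is a probability distribution on computation trees, each of which answers correctly on every admissible input on which it halts. Its *cost* is the supremum, over admissible inputs, of the expected number of steps. Deterministic algorithms are a special case.

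## 3. The difficulty in choosing an extreme direction

If errors of probability zero are tolerated, the idea of [9] answers question (A) cheaply.

**PROPOSITION 3.1.** *Given $y\in\operatorname{bd}D$ and a standard Gaussian vector $h$, one can compute in $O(s)$ operations a vector that is almost surely an extreme direction of $N_D(y)$.*

*Proof.* For active $i$, convexity gives $\langle\nabla g_i(y),y-\hat x\rangle\ge-g_i(\hat x)>0$. Put
$$a_i:=\nabla g_i(y)/\langle\nabla g_i(y),y-\hat x\rangle.\tag{2}$$
The convex hull $K$ of these vectors is a cross-section of $N_D(y)$, so its vertices are the extreme directions. Two forward sweeps give all $\langle a_i,h\rangle$. A maximizer is almost surely a vertex of $K$, and one reverse sweep computes it. □

The difficulty is to be certain that vectors which tie along $h$ are really equal. To isolate it, call a program a *linear circuit* if it acts on a vector $w$ only by additions, subtractions, and multiplications by data or constants. Such a circuit computes $Mw$ for a matrix $M$ depending on the data. Its *zero test* is the problem of deciding from the data whether $M=0$. Applying $M$ to a random vector is the familiar test of Freivalds [8], which is not error-free.

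To a linear circuit we attach an instance of $(P)$ in the variables $(w,\tau)$:
$$S_1:=\{\|w\|_\infty+\tau\le2,\ \tau\ge-1\},\qquad D_M:=S_1\cap\{\tau\pm(Mw)_i\le1\text{ for all }i\},\tag{3}$$
with $f=-\tau$ and $\hat x=0$. Starting from $S_1$, the first step has $v=(0,2)$ and $y=(0,1)$.

**LEMMA 3.1.** *Take any facet-defining inequality of $D_M$ that is violated by $v$. Its coefficient vector for $w$ vanishes if and only if $M=0$.*

*Proof.* Since $v\in S_1$, the inequality is a positive multiple of some $\tau\pm(Mw)_i\le1$. This settles the case $M=0$. If $M\ne0$, then $D_M\cap\{\tau=1\}$ lies in $\{Mw=0,\ \tau=1\}$, which has codimension at least two. So $\tau\le1$ does not define a facet. □

Thus an essential cut solves the zero test. The converse holds up to logarithmic factors. Let $Z(s)\ge s$ be such that every linear circuit of length at most $s$ has a deterministic zero test of cost at most $Z(s)$.

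**PROPOSITION 3.2.** *For an absolute constant $c$, an extreme direction of $N_D(y)$ can be found deterministically in $O(Z(cs)\log^2s)$ operations.*

*Proof.* Maintain the set $L$ of indices whose vectors (2) lie on a current face of $K$, starting with $K$ itself. Pick $i_0\in L$.

A forward sweep is a linear circuit. With additional $0/1$ coefficients, one circuit of length $O(s)$ represents the matrix with rows $a_i-a_{i_0}$, $i\in L$, restricted to any chosen set of columns.

If this whole matrix is zero, then $a_{i_0}$ is a vertex. Otherwise, $O(\log s)$ zero tests locate a nonzero column by bisection. Compute that coordinate of all $a_i$ by a forward sweep. The indices in $L$ where it is largest and those where it is smallest describe two disjoint faces. Keep the smaller index set. This at least halves $|L|$, so there are $O(\log s)$ rounds. □

## 4. Lower bounds for error-free methods

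### 4.1. AN UNCONDITIONAL BOUND

#### 4.1.1. *A product of unitary layers*

Let $k=2^r\ge32$, and index the coordinates of $\mathbb C^k$ by strings of $r$ bits. Let $H_j$ apply the matrix
$$\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$$
to each pair of coordinates that differ only in bit $j\bmod r$. For $z=(z_1,\dots,z_k)\in(\mathbb C^k)^k$, put
$$\Delta_j:=\operatorname{diag}(z_j),\qquad U(z):=H_k\Delta_k\cdots H_1\Delta_1.$$
With data $z$ and $C\in\mathbb C^{k\times k}$, the map
$$w\longmapsto Mw:=U(z)w-Cw\tag{4}$$
is a linear circuit of length $O(k^2)$ on $\mathbb R^{2k}$.

Restrict $z$ to the torus $z_{j,a}=e^{\mathrm i\theta_{j,a}}$, and write $\Phi(\theta):=U(z)$. This is a map from $k^2$ angles to unitary matrices, viewed in $\mathbb R^{2k^2}$. Its values have norm $\sqrt k$, so their typical coordinate is small. We show that $\Phi$ nevertheless moves at constant speed in $\Omega(k^2)$ independent directions. A suitable projection must then cover some point very many times.

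**LEMMA 4.1.** *Let $G=\Phi'^{\,T}\Phi'$ be the Gram matrix of the partial derivatives of $\Phi$. Then $\operatorname{tr}G=k^2$. For independent uniform angles, $\mathbb E\operatorname{tr}G^2\le5k^2$.*

*Proof.* Put $P_j:=\Delta_jH_{j-1}\Delta_{j-1}\cdots H_1\Delta_1$, and let $E_a$ be the projection onto coordinate $a$. Then
$$\partial\Phi/\partial\theta_{j,a}=\mathrm i\,UP_j^*E_aP_j,$$
and therefore
$$G_{(j,a),(l,b)}=|(P_lP_j^*)_{ba}|^2.$$
In particular, the diagonal entries of $G$ equal one. By symmetry it suffices to estimate the blocks $(j,l)$ with $d:=l-j\ge0$.

If $d\le r$, the $d$ factors $H$ in $P_lP_j^*$ act on distinct bits. Each column then has exactly $2^d$ nonzero entries, all of modulus $2^{-d/2}$. The squares of the entries in this block of $G$ sum to $k2^{-d}$.

If $d>r$, write $P_lP_j^*=B\Delta_{l-r}B'$, where $B$ contains the last $r$ factors $H$. Every entry of $B$ has modulus $k^{-1/2}$, the matrix $B'$ is unitary, and neither depends on $\theta_{l-r}$. For independent uniform angles $\varphi_c$ we have
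$$\mathbb E\Big|\sum_c\alpha_ce^{\mathrm i\varphi_c}\Big|^4\le2\Big(\sum_c|\alpha_c|^2\Big)^2.$$
Taking $\alpha_c=B_{bc}B'_{ca}$ gives $\mathbb E\,G_{(j,a),(l,b)}^2\le2/k^2$. So this block contributes at most $2$ in expectation.

Summing over all blocks,
$$\mathbb E\operatorname{tr}G^2\le k\cdot k\Big(1+2\sum_{d\ge1}2^{-d}\Big)+2k^2=5k^2.\qquad\square$$

**LEMMA 4.2.** *There is a set $\Sigma$ of pairs $(z,C)$, defined by the equations $|z_{j,a}|^2=1$ and by fixing certain real coordinates, such that*
$$Y:=\{(z,C)\in\Sigma:U(z)=C\}$$
*is finite and $|Y|\ge2^{-4k^2}(k/18)^{k^2/80}$.*

*Proof.* By Lemma 4.1, $\operatorname{tr}G^2\le10k^2$ with probability at least $1/2$. Suppose this happens. The eigenvalues of $G$ that are at least $1/2$ have sum at least $k^2/2$. By the Cauchy–Schwarz inequality, their number is at least
$$q:=\lceil k^2/40\rceil.$$
The $q$-th elementary symmetric function of the eigenvalues is therefore at least $2^{-q}$. By the Cauchy–Binet formula, this says
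$$\sum_{I,J}(\det\Phi'_{I,J})^2\ge2^{-q},$$
where $I$ ranges over sets of $q$ real coordinates and $J$ over sets of $q$ angles. It follows that $\mathbb E\sum_{I,J}|\det\Phi'_{I,J}|\ge2^{-q/2-1}$.

There are at most $2^{3k^2}$ pairs $(I,J)$, so one of them satisfies
$$\mathbb E|\det\Phi'_{I,J}|\ge2^{-4k^2}.$$
Fix the angles outside $J$ so that this inequality still holds for the average over the remaining angles. The coordinates in $I$ now define a smooth map $\Psi$ from a $q$-dimensional torus to $\mathbb R^q$. The area formula gives
$$\int_{\mathbb R^q}|\Psi^{-1}(c)|\,dc=\int|\det\Psi'|\ge(2\pi)^q\,2^{-4k^2}.$$

The image of $\Psi$ lies in the ball of radius $\sqrt k$, whose volume is at most $(2\pi ek/q)^{q/2}$. By Sard's theorem, there is a regular value $c$ with
$$|\Psi^{-1}(c)|\ge2^{-4k^2}\Big(\frac{2\pi q}{ek}\Big)^{q/2}\ge2^{-4k^2}(k/18)^{k^2/80}.$$
Its preimage is discrete and compact, hence finite. Define $\Sigma$ by fixing the entries of $z$ outside $J$ as above and requiring $C_I=c$. Then $Y$ is in bijection with $\Psi^{-1}(c)$. □

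The next lemma is the argument of Ben-Or [2] in the form we need. It uses Milnor's theorem [12]: the common real zero set of polynomials of degree at most two in $N$ variables has at most $2\cdot3^{N-1}$ connected components.

**LEMMA 4.3.** *Let $\Sigma\subset\mathbb R^p$ be defined by equations of degree at most two, and let $Y\subset\Sigma$ be finite. If an error-free method of cost $T$ decides membership in $Y$ for inputs from $\Sigma$, then $|Y|\le2\cdot3^{p+6T}$.*

*Proof.* By Markov's inequality and averaging, some tree accepts at least half of $Y$ within $2T$ steps. It has at most $3^{2T}$ accepting paths of length at most $2T$.

Each step of a path can be expressed by equations of degree at most two with at most two new variables. For example, $t=a/b$ becomes $tb=a$, $bb'=1$, and $t>0$ becomes $t=u^2$, $uu'=1$. So the inputs in $\Sigma$ that follow the path form the projection of a set with at most $3^{p+4T}$ components. These inputs all belong to the finite set $Y$, so there are at most $3^{p+4T}$ of them. Summing over the paths proves the claim. □

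#### 4.1.2. *On polytopes*

**THEOREM 4.1.** *For $k=2^r$, consider the polytopes (3) in $\mathbb R^{2k+1}$ with $M$ given by (4). Their $O(k)$ linear constraints are evaluated by a program of length $O(k^2)$. As $k\to\infty$, every error-free method that receives the real data $(z,C)$ and returns a facet-defining inequality violated by $v$ has cost $\Omega(k^2\log k)$.*

*Proof.* Let $T$ be the cost. By Lemma 3.1, $2k$ further sign tests decide whether $U(z)=C$. Apply Lemma 4.3, with $p=4k^2$, to the sets in Lemma 4.2. This gives
$$6(T+2k)\ge\frac{k^2}{80}\log_3\frac k{18}-O(k^2).\qquad\square$$

So the extra cost already arises in the first step, with a linear objective. For these polytopes it cannot be avoided by choosing a different boundary point.

The same example limits automatic differentiation. A *limiting gradient* at a point is a limit of gradients taken at points of differentiability converging to it.

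**COROLLARY 4.1.** *With $M$ as in (4), the function $w\mapsto\|Mw\|_\infty$ can be evaluated by $O(k^2)$ arithmetic and maximum operations. Every error-free method that computes a limiting gradient at $w=0$ from the real data $(z,C)$ has cost $\Omega(k^2\log k)$.*

*Proof.* If $M=0$, the only limiting gradient is zero. If $M\ne0$, the function is positive off a proper subspace, so none of its finitely many full-dimensional linear pieces is zero. Every limiting gradient is then nonzero. Hence the output solves the zero test, and we conclude as in Theorem 4.1. □

#### 4.1.3. *On a fixed feasible set*

During a run of the algorithm, $D$ stays fixed and only $y$ changes. The following theorem shows that preprocessing $D$ does not remove the extra cost of (1).

**THEOREM 4.2.** *For infinitely many $n$ there is a compact convex set $D\subset\mathbb R^n$ with the following properties.*

*(i) It is defined by $O(\sqrt n)$ convex polynomials, all negative at the origin, which are evaluated by a program of length $O(n)$ without data.*

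*(ii) Every error-free method that returns an extreme direction of $N_D(y)$ for each $y\in\operatorname{bd}D$ has cost $\Omega(n\log n)$.*

*Proof.* Take $x=(z,C,t,w)$ with $t\in\mathbb R$, so that $n=4k^2+2k+1$. Let $\ell_1(x),\dots,\ell_{2k}(x)$ be the real coordinates of $U(z)w-Cw$. Define $D$ by the $4k$ functions
$$g_i^\pm(x):=\Lambda\big[(1+\|x\|^2)^k-(1+4k^2)^k\big]\pm\ell_i(x).$$

We first prove (i). The Hessian of $(1+\|x\|^2)^k$ is at least $2k(1+\|x\|^2)^{k-1}$ times the identity. Since $\ell_i$ has degree at most $k+1$, all $g_i^\pm$ are convex when the constant $\Lambda$ is large. They are negative at $0$. Adding the constraints $g_1^+\le0$ and $g_1^-\le0$ shows that $D$ lies in the ball of radius $2k$. The $k$-th power takes $r$ squarings, so the program has length $O(n)$.

We now prove (ii). Let $y=(z,C,t,0)$ with $\|y\|=2k$. All constraints are active at $y$, and
$$\nabla g_i^\pm(y)=\mu y\pm(0,0,0,M_i),$$
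where $\mu>0$ and $M_i$ is row $i$ of the real matrix $M$.

If $M=0$, the normal cone is the ray through $y$. If $M\ne0$, the only directions in the cone with zero $w$-part lie on that ray. The ray is then not extreme, because $\mu y$ is the midpoint of two nonparallel generators. So the $w$-part of any extreme direction vanishes exactly when $M=0$.

Apply Lemma 4.3 to
$$\{(z,C,t,0):(z,C)\in\Sigma,\ \|z\|^2+\|C\|^2+t^2=4k^2\}\subset\operatorname{bd}D.$$
On $Y$ we have $\|z\|^2+\|C\|^2=k^2+k$, so exactly $2|Y|$ points of this set have $M=0$. Lemma 4.2 gives the cost $\Omega(k^2\log k)=\Omega(n\log n)$. □

### 4.2. A BOUND IN TERMS OF MATRIX MULTIPLICATION

Now take real $k\times k$ matrices $A,B,C$ as data, and let
$$Mw:=A(Bw)-Cw.\tag{5}$$
This is again a linear circuit of length $O(k^2)$.

The *border rank* of a bilinear map is the least $R$ such that the map is a limit of bilinear maps of tensor rank at most $R$. By Bini's theorem [3], multiplication of $k\times k$ matrices has border rank at least $k^\omega$.

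Bounds for algebraic tests in terms of approximate complexity go back to Lickteig [11]. The next lemma is of that kind. We include a proof and claim no priority for it.

**LEMMA 4.4.** *Every error-free zero test for (5) has cost $\Omega(k^\omega)$.*

*Proof.* Let $T$ be the cost, and write $a=(A,B)$.

*A polynomial with the right zeros.* Average over $a$ in a cube. Some tree then has an accepting path of length at most $2T$ that is followed by $(a,AB)$ for a set of $a$ of positive measure. This set is semialgebraic, so it has an interior point $a_0=(A_0,B_0)$.

Carry out the path on numerators and denominators separately. Let $F(a,C)$ be the sum of the squared numerators of those tested values that are zero on the path. Then $F$ is a nonnegative polynomial computed with $O(T)$ operations. Near $(a_0,A_0B_0)$, all denominators and all other tested values keep their signs. In that neighbourhood, $F=0$ therefore holds exactly when the path is followed, and hence exactly when $C=AB$. By [1], $\Gamma:=\nabla_CF$ is also computed with $O(T)$ operations.

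*An implicit approximation of $AB$.* Choose a closed cube $Q$ around $a_0$ and $\rho>0$ so that $(a,AB+W)$ lies in this neighbourhood whenever $a\in Q$ and $\|W\|\le\rho$. For a matrix $c$, let $W_c(a)$ be the lexicographically least minimizer of
$$F(a,AB+W)-\langle c,W\rangle\quad\text{over }\|W\|\le\rho.$$
The map $(a,c)\mapsto W_c(a)$ is semialgebraic. By compactness, $W_c\to0$ uniformly on $Q$ as $c\to0$. For small $c$ the minimizer is thus interior, and $C_c(a):=AB+W_c(a)$ satisfies
$$\Gamma(a,C_c(a))=c.\tag{6}$$
By the theorems of Sard and Fubini, we can let $c\to0$ along a sequence whose members are regular values of $\Gamma(a,\cdot)$ for almost every $a$.

*Convergence of derivatives.* We use three standard facts [7].

- A semialgebraic function is $C^2$ off a closed null set.
- Partial derivatives of a semialgebraic family, set to zero where undefined, form a semialgebraic family.
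- On each line parallel to an axis, every member of such a family is $C^1$ and monotone on at most $K$ intervals that cover all but finitely many points of its domain. Here $K$ depends only on the family.

Suppose members $\phi_\nu$ of such a family tend to zero in measure on $Q$. On a line in direction $i$, the integral of $|\partial_i\phi_\nu|$ over $\{|\phi_\nu|\le\delta\}$ is at most $2K\delta$. As $\delta>0$ is arbitrary, $\partial_i\phi_\nu\to0$ in measure.

Apply this twice to the entries of $W_c$. We obtain points $a_c$ in the interior of $Q$ such that $C_c$ is $C^2$ near $a_c$, the matrix $J:=\partial_C\Gamma(a_c,C_c(a_c))$ is invertible, and $W_c''(a_c)\to0$.

*The rank estimate.* Differentiate (6) twice at $a_c$. With $Lh:=(h,C_c'h)$, this gives
$$C_c''[h,h']=-J^{-1}\Gamma''[Lh,Lh'].$$
By induction over the program for $\Gamma$, each component of $\Gamma''$ is a linear combination of the forms $\alpha_j\otimes\beta_j+\beta_j\otimes\alpha_j$. Here $\alpha_j,\beta_j$ are the first derivatives of the two factors in the $j$-th multiplication. So $C_c''(a_c)$ has tensor rank $O(T)$.

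For $h=(X,0)$ and $h'=(0,X')$, the bilinear map $C_c''[h,h']$ converges to $XX'$. Matrix multiplication therefore has border rank $O(T)$, and Bini's theorem finishes the proof. □

**THEOREM 4.3.** *Consider the polytopes (3) with $M$ given by (5). The least cost of an error-free method that finds, from the real data, a facet-defining inequality violated by $v$ is $\Omega(k^\omega)$ and at most $k^{\omega+o(1)}$.*

*Proof.* The lower bound follows from Lemmas 3.1 and 4.4. For the upper bound, compute $AB-C$ by fast matrix multiplication. Then apply the rule of [15] to its rows in $O(k^2)$ further operations, comparing squares to avoid square roots. □

On this family, the rule of Yamada and Tanaka combined with fast matrix multiplication is thus optimal up to a factor $k^{o(1)}$.

## 5. Conclusions

An ordinary supporting cut costs a constant number of constraint evaluations, and so does a cut that is essential almost surely. With exact real inputs, a guaranteed essential cut does not. In the worst case it costs $\Omega(\max\{s\log s,\ s^{\omega/2}\})$ operations for a program of length $s$. For deterministic methods, its worst-case cost agrees with that of zero testing for linear circuits, up to logarithmic factors and a constant change in length.

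The lower bounds concern exact extreme directions and arbitrary real inputs, which is the setting of [15]. They do not cover inputs of bounded precision, approximately extreme directions, or the computation of an arbitrary Clarke subgradient. For general programs, the gap between these bounds and the upper bound $O(s\min\{m,n\})$ remains open.
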